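\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\F{{\mathcal F}}
\def\cE{{\mathcal E}}
\def\1{{\mathbf 1}}

\begin{document}

\begin{center}
{\LARGE Short memory is not enough for root-$n$ estimation\\[4pt] of the Shannon entropy of a linear process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent We consider the marginal Shannon entropy of a one-sided linear process whose innovations have bounded variance and bounded Fisher information. Suppose that the coefficients are absolutely summable, and let $a_k^*$ be the $k$th largest of their moduli. We show that the rate $n^{-1/2}$ is attainable for all such innovations if and only if $a_k^*=O(1/(k\log k))$. Otherwise every estimator misses this rate at some fixed process with an infinitely smooth innovation density, even if the coefficients are known. Over an $\ell^1$ ball of filters with $a_0=1$, the minimax mean absolute error has order $n^{-1/2}\log n$. We also find its exact order for each summable filter with monotone moduli and a nonvanishing transfer function, and for fractionally integrated noise. One kernel integral estimator, which does not use the coefficients, attains all of these rates.

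\vskip.2cm\noindent{\bf Keywords}: linear process, Shannon entropy, minimax lower bound, kernel entropy estimation
\end{abstract}

\section{Introduction}

The Shannon entropy of a probability density $f$ is
\[
S(f)=-\int f(x)\log f(x)\,dx .
\]
Its estimation from independent observations is well understood. Berrett, Samworth and Yuan \cite{BSY} constructed efficient root-$n$ estimators under smoothness and moment conditions, and on the line a finite variance is enough for their moment condition. Han, Jiao, Weissman and Wu \cite{HJWW} found the minimax rates over Lipschitz balls. For dependent data, Young and Dunson \cite{YD} studied a nearest neighbour estimator under mixing conditions.

Here $f$ is the marginal density of the linear process
\[
X_t=\sum_{i=0}^\infty a_i\varepsilon_{t-i},\qquad a_0=1,\quad \sum_i a_i^2<\infty,
\]
whose innovations are independent and identically distributed, with mean zero, finite variance and density $f_\varepsilon$. The sequence $a=(a_i)$ is called the filter. Fortune and Sang \cite{FS} studied the integral estimator
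\[
S_n(f)=-\int_{A_n}f_n\log f_n,\qquad f_n(x)=\frac1{nh_n}\sum_{t=1}^nK\Big(\frac{x-X_t}{h_n}\Big),\qquad A_n=\{f_n\ge\gamma_n\}.
\]
They assume short memory, $f_\varepsilon,f_\varepsilon',f_\varepsilon''\in L^2\cap L^\infty$, and $\gamma_n\gg h_n\asymp(n^{-1}\log n)^{1/5}$. They bound the distance from $S_n(f)$ to $-\int_{A_n}f\log f$ by $O(\gamma_n^{-2}(n^{-1}\log n)^{2/5})$ and deduce consistency. They give no rate for $S(f)$ itself, and they ask what happens under long memory.

It is natural to expect that the best rate under short memory is $n^{-1/2}$. This is so for the quadratic functional $\int f^2$. Sang, Sang and Xu \cite{SSX} and Xiong and Xu \cite{XX} obtain a root-$n$ central limit theorem for it from summable coefficients, finite variance and mild smoothness. We show that the expectation is false for the Shannon entropy, whatever estimator is used, and we determine the size of the loss.

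The reason is as follows. Finite variance allows an innovation of size $1/a_k^*$ to have probability of order $(a_k^*)^2$. Each such innovation moves $k$ observations into a region of low density, where each of them contributes about $\log k$ to the entropy. For large $n$, the probability of these innovations can be learned only to within $a_k^*/\sqrt n$. The entropy is therefore uncertain by $ka_k^*\log k/\sqrt n$, and summability does not keep $ka_k^*\log k$ bounded. One difficulty in making this precise is that $n$ observations depend on infinitely many innovations, all of which carry information about their common law. Lemma \ref{tv} bounds that information for an arbitrary filter.

Several ideas come from earlier work. Surgailis \cite{Sur} showed that single large innovations can dominate sums of bounded functions of a long memory process with finite variance. The power of $n$ in Theorem \ref{thm3} corresponds to his normalization at tail index two. The martingale decomposition is that of Ho and Hsing \cite{HH} and Wu and Mielniczuk \cite{WM}. The smoothing bias is controlled through Fisher information in \cite{HJWW}. The integration by parts in Lemma \ref{tv} is in the spirit of Artstein, Ball, Barthe and Naor \cite{ABBN}. We use Le Cam's two-point method \cite{Tsy}. Lower bounds at a fixed distribution were obtained for discrete entropy by Antos and Kontoyiannis \cite{AK}.

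We write $a_1^*\ge a_2^*\ge\cdots$ for the decreasing rearrangement of $|a_0|,|a_1|,\dots$, and $\alpha(\omega)=\sum_ja_je^{\mathrm{i}j\omega}$ for the transfer function. We put $a_i=0$ for $i<0$. The Fisher information of an absolutely continuous density is $I(p)=\int (p')^2/p$, and $D(p\|q)=\int p\log(p/q)$. Positive constants $c,C$ may change from line to line. They never depend on $n$, and in upper bounds they do not depend on the innovation law. The following bandwidth, kernel and filter conditions will be used.
\begin{description}
\item[B] $h_n\asymp n^{-1/4}$ and $0<\gamma_n\le 1/n$.
\item[K] $K$ is a bounded probability density with bounded support.
\item[A.1] $\|a\|_1=\sum_i|a_i|<\infty$.
\item[A.2] $|a_i|$ is nonincreasing in $i\ge0$, and $\inf_\omega|\alpha(\omega)|>0$.
\item[A.3] For some $\beta\in(1/2,1)$, $|a_i|\asymp i^{-\beta}$ and $a_{i+1}-a_i=O(i^{-\beta-1})$ as $i\to\infty$, and $|\alpha(\omega)|\ge c|\omega|^{\beta-1}$ almost everywhere on $[-\pi,\pi]$.
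\end{description}

Section 2 states the results and Section 3 proves them. The appendix contains the facts about Fisher information that the proofs need.

\section{Main Results}

Conditions \textbf{B} and \textbf{K} are in force throughout. Fix $J>1$. Let $\cE$ be the set of innovation laws with mean zero, variance at most one and $I(f_\varepsilon)\le J$. Let $\cE^\infty\subset\cE$ consist of the laws whose density is infinitely differentiable, with all derivatives in $L^1\cap L^\infty$. These satisfy all the density conditions of \cite{FS}. The minimax risk for a given filter is
\[
R_n(a)=\inf_{\hat S_n}\,\sup_{\cE}\,\E|\hat S_n-S(f)|.
\]
The infimum is over all measurable functions of $X_1,\dots,X_n$, so the estimator may use $a$.

\begin{theorem}\label{thm1}
Under \textbf{A.1} the following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_k\,ka_k^*\log k<\infty$.
\item[(b)] $\sup_\cE\E|S_n(f)-S(f)|=O(n^{-1/2})$.
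\item[(c)] There are estimators $\hat S_n$, possibly depending on $a$, such that $\sqrt n(\hat S_n-S(f))$ is bounded in probability for each fixed law in $\cE^\infty$.
\end{enumerate}
\end{theorem}

Our other lower bounds also hold both in the minimax sense and at a fixed process. Call a positive sequence $\rho_n$ a \emph{lower rate} for $a$ if it has the following two properties.
\begin{enumerate}
\item[(i)] $\liminf_n R_n(a)/\rho_n>0$.
\item[(ii)] For all estimators $\hat S_n$ and all $\delta_n>0$ with $\liminf_n\delta_n/\rho_n=0$, there is one law in $\cE^\infty$ under which
\begin{equation}\label{io}
\P\big(|\hat S_n-S(f)|\ge\delta_n\big)\ge\tfrac14\quad\text{for infinitely many }n.
\end{equation}
\end{enumerate}

\begin{theorem}\label{thm2}
Assume \textbf{A.1}, and put
\[
r_n(a)=n^{-1/2}+\sup_{k\ge1}\ (k\log k)\,a_k^*\min(a_k^*,n^{-1/2}).
\]
Then $\sup_\cE\E|S_n(f)-S(f)|=O(r_n(a))$. If \textbf{A.2} also holds, then $r_n(a)$ is a lower rate, and hence $R_n(a)\asymp r_n(a)$.
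\end{theorem}

\begin{corollary}\label{cor1}
For $b>0$, let $\mathcal A_b$ be the set of filters with $a_0=1$ and $\sum_{i\ge1}|a_i|\le b$. Then
\[
\inf_{\hat S_n}\,\sup_{\mathcal A_b}\,\sup_\cE\,\E|\hat S_n-S(f)|\ \asymp\ \sup_{\mathcal A_b}\,\sup_\cE\,\E|S_n(f)-S(f)|\ \asymp\ \frac{\log n}{\sqrt n}.
\]
For each fixed summable filter, $r_n(a)=o(n^{-1/2}\log n)$, and this cannot be improved. Namely, given positive $\eta_n\to0$, there is a positive nonincreasing filter in $\mathcal A_b$ for which every sequence of estimators satisfies \eqref{io}, with $\delta_n=\eta_nn^{-1/2}\log n$, under some law in $\cE^\infty$.
\end{corollary}

The same estimator, with the same tuning, is optimal for regular long memory filters.

\begin{theorem}\label{thm3}
Assume \textbf{A.3}. Then
\[
R_n(a)\ \asymp\ \sup_\cE\E|S_n(f)-S(f)|\ \asymp\ \Big(\frac{\log^2n}{n}\Big)^{1-\frac1{2\beta}},
\]
and this sequence is a lower rate.
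\end{theorem}

\begin{remark}
Fractionally integrated noise of order $d\in(0,1/2)$ has $a_{i+1}=a_i(i+d)/(i+1)$ and $|\alpha(\omega)|=|1-e^{\mathrm i\omega}|^{-d}$. It satisfies \textbf{A.3} with $\beta=1-d$, so its minimax rate is $(n^{-1/2}\log n)^{(1-2d)/(1-d)}$.
\end{remark}

\begin{remark}
The lower bounds hold in probability, so they also limit the almost sure and $L^2$ rates that are possible under the assumptions of \cite{FS}. The upper bounds concern mean absolute error and use finite Fisher information, which \cite{FS} does not assume. The loss under short memory is tied to having only two moments. If $\E\varepsilon_0^2\log^2(2+|\varepsilon_0|)<\infty$ for a law in $\cE$, then Lemmas \ref{red} and \ref{short}, with $\kappa=1$ and $\tau=\infty$, give the rate $n^{-1/2}$ for every summable filter.
\end{remark}

\section{Proofs}

Lemmas \ref{red}--\ref{long} serve the upper bounds, and Lemmas \ref{lev}--\ref{low} the lower bounds.

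Write $h=h_n$ and $\F_j=\sigma(\varepsilon_i:i\le j)$. Let $Z$ have density $K$ and be independent of the innovations, and let $g=\E f_n$ be the density of $X_0+hZ$. For $i\ge0$ put
\[
U_i=hZ+\sum_{k<i}a_k\varepsilon_{-k},\qquad V_{t,i}=\sum_{k\ge i}a_k\varepsilon_{t-k},\qquad G_i(x)=\frac1n\sum_{t=1}^np_i(x-V_{t,i}),
\]
where $p_i$ is the density of $U_i$. Since $p_i(x-V_{t,i})=\E[p_0(x-X_t)\mid\F_{t-i}]$, the difference $G_i(x)-G_{i+1}(x)$ is an average of $n$ martingale differences. Also $G_0=f_n$, and $G_i(x)\to g(x)$ in $L^2(\P)$. Put $G_\infty=p_\infty=g$.

Because $a_0=1$, the densities $f$ and $p_i$, $1\le i\le\infty$, have Fisher information at most $J$ and are bounded by $\sqrt J$. Their second moments are bounded. Thus $\ell_i=\log(e\sqrt J/p_i)\ge1$, and Cauchy--Schwarz gives
\begin{equation}\label{exp}
\int p_i\,e^{\ell_i/2}\le C\int\sqrt{p_i}\le C\qquad(1\le i\le\infty).
\end{equation}
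Write $\ell=\ell_\infty$. For $1\le m\le\infty$ define
\[
\Delta_m=S(g)-S(p_m),\qquad M_m=\int(G_0-G_m)\ell=\frac1n\sum_{i<m}\sum_{t=1}^nD_{t,i}.
\]
Here $D_{t,i}=\phi_i(V_{t,i})-\E[\phi_i(V_{t,i})\mid\F_{t-i-1}]$ and $\phi_i(v)=\E\ell(U_i+v)$. By \eqref{exp}, $\|D_{t,i}\|_2\le C$.

\begin{lemma}\label{red}
For $1\le m\le\infty$,
\[
\E|S_n(f)-S(f)|\le Cn^{-1/2}\sum_{i<m}|a_i|+C\Delta_m+\E|M_m|,
\]
where $C$ depends on the filter only through an upper bound on $\sum a_i^2$.
\end{lemma}

\begin{proof}
\emph{Truncation and bias.} For $u<\gamma_n$ we have $0\le-u\log u\le C\gamma_n^{1/2}u^{2/5}$. By Jensen's and H\"older's inequalities,
\[
\E|S_n(f)-S(f_n)|\le Cn^{-1/2}\int g^{2/5}\le Cn^{-1/2}.
\]
Next let $|Z|\le z_0$. For fixed $x$, put $F=f(x-hZ)$ and let $b$ be the maximum of $f$ on $[x-z_0h,x+z_0h]$. Using $\log s\le s-1$ with $s=\sqrt{F/b}\le1$,
\[
0\le\E F\log F-\E F\log\E F\le\E\Big[F\log\frac Fb-F+b\Big]\le3\E(\sqrt b-\sqrt F)^2\le Ch\int_{x-z_0h}^{x+z_0h}\frac{(f')^2}f .
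\]
Integration in $x$ gives $0\le S(g)-S(f)\le Ch^2\le Cn^{-1/2}$. It remains to treat
\[
S(f_n)-S(g)=M_m+\int(G_m-g)\ell-D(f_n\|g).
\]

\emph{Lags from $m$ on.} Entropy is concave and translation invariant, so $S(G_m)\ge S(p_m)$. Hence
\[
\int(G_m-g)\ell=S(G_m)-S(g)+D(G_m\|g)\ge-\Delta_m+D(G_m\|g).
\]
The left side has mean zero. Its mean absolute value is therefore at most $2\Delta_m$, and $\E D(G_m\|g)\le\Delta_m$.

\emph{The divergence.} Let $\Phi_x(u)=|u|\log(1+|u|/g(x))$. For densities $q$ we have $D(q\|g)\asymp\int\Phi_x(q-g)\,dx$, with absolute constants. Also $\Phi_x(u+v)\le4\Phi_x(u)+4\Phi_x(v)$. Having dealt with $G_m-g$, we need only bound $\E\int\Phi_x(u)\,dx$ for $u=G_0-G_1$ and $u=G_1-G_m$. In both cases $\E|u(x)|\le2g(x)$.

For $u=G_0-G_1$, orthogonality gives $\E u^2\le2\epsilon g$ with $\epsilon=C/(nh)$. Jensen's inequality, under the law weighted by $|u|$, yields
\[
\E\Phi_x(u)\le\E|u|\log\Big(1+\frac{\E u^2}{g\,\E|u|}\Big)\le2g\log(1+\epsilon/g)\le C\min(\epsilon,\epsilon^{1/4}g^{3/4}).
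\]
H\"older's inequality gives $\int_{|x|>R}g^{3/4}\le CR^{-5/4}$. Splitting at $R=\epsilon^{-1/3}$, we obtain $\E\int\Phi_x(u)\,dx\le C\epsilon^{2/3}\le Cn^{-1/2}$.

For $u=G_1-G_m$, Cauchy--Schwarz and $\log^2(1+s)\le s$ give $\E\Phi_x(u)\le\sqrt2\|u(x)\|_2$. Moreover,
\[
\|u(x)\|_2\le n^{-1/2}\sum_{1\le i<m}\big\|p_i(x-V_{0,i+1}-a_i\varepsilon_{-i})-p_i(x-V_{0,i+1})\big\|_2 .
\]
By Lemma \ref{app2}, the $i$th summand has integral at most $C|a_i|$.
\end{proof}

\begin{lemma}\label{short}
Assume \textbf{A.1}. Put $T_j=2+|\varepsilon_j|$ and $H_\kappa(x)=(\log x)\sum_i\min(1,|a_ix|^\kappa)$. For $\kappa\in\{1,3\}$ and $0<\tau\le\infty$,
\[
\E|M_\infty|\le Cn^{-1/2}\big(1+\|H_\kappa(T_0)\1_{T_0\le\tau}\|_2\big)+C\,\E\big[H_\kappa(T_0)\1_{T_0>\tau}\big].
\]
For $\kappa=1$, the constant depends on the filter only through an upper bound on $\|a\|_1$.
\end{lemma}

\begin{proof}
Any single lag $i$ contributes at most $Cn^{-1/2}$ to $\E|M_\infty|$, and lags with $a_i=0$ contribute nothing. Set aside those lags and the lag $0$. If $\kappa=3$, also set aside the first lag $i\ge1$ with $a_i\ne0$, if there is one. For each remaining lag, Lemma \ref{app1}(a) applies to $U_i$. When $\kappa=3$, so does Lemma \ref{app1}(b).

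Fix $t$ and a remaining lag $i$, and write $j=t-i$. Let $\varepsilon'$ be independent of everything else, with the law of $\varepsilon_0$ conditioned on $|\varepsilon_0|\le2$. That event has probability at least $3/4$. Put
\[
V'=V_{t,i+1}+a_i\varepsilon',\qquad d_{t,i}=\phi_i(V_{t,i})-\E'\phi_i(V'),
\]
where $\E'$ averages over $\varepsilon'$. Then $D_{t,i}=d_{t,i}-\E[d_{t,i}\mid\F_{j-1}]$ and $|V_{t,i}-V'|\le|a_i|T_j$.

Given $T_j$, split $\ell=w+\bar w$ with $w=\min(\ell,8\log T_j)$. Apply Lemma \ref{app1}(a) to $\bar w$. To $w$ apply part (b) if $\kappa=3$, and part (a) together with $0\le w\le8\log T_j$ if $\kappa=1$. In the notation of that lemma,
\[
|d_{t,i}|\le C|a_i|\xi_{t,i}+C(\log T_j)\min(1,|a_iT_j|^\kappa),\qquad
\xi_{t,i}=T_j\,\E'\mu_\ell(V')+T_j\,\mu_{\bar w}(V_{t,i}).
\]
The variable $V'$ is independent of $T_j$, and $\E\mu_\ell(V')^2\le\frac43\int g\ell^2$. Also $T_j^2\bar w^2\le e^{\ell/4}\ell^2$ pointwise. Hence $\|\xi_{t,i}\|_2\le C$ by \eqref{exp}.

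Let $Y_j$ be the sum of these $d_{t,i}$ over $1\le t\le n$ with $t-i=j$. It is $\F_j$-measurable, and $|Y_j|\le C\Xi_j+CH^{(j)}(T_j)$, where
\[
\Xi_j=\sum_t|a_{t-j}|\xi_{t,t-j},\qquad H^{(j)}(x)=(\log x)\sum_t\min(1,|a_{t-j}x|^\kappa),
\]
with sums over the same $t$. We have $\sum_j\E\Xi_j^2\le Cn\|a\|_1^2$, $H^{(j)}\le H_\kappa$ and $\sum_jH^{(j)}\le nH_\kappa$.

Let $Y_j'$ be $Y_j$ clipped at the level $C\Xi_j+CH^{(j)}(T_j)\1_{T_j\le\tau}$. Then $|Y_j-Y_j'|\le CH^{(j)}(T_j)\1_{T_j>\tau}$. Centring the two parts separately gives
\[
\E\Big|\sum_j\big(Y_j-\E[Y_j\mid\F_{j-1}]\big)\Big|\le\Big(\sum_j\E (Y_j')^2\Big)^{1/2}+2\sum_j\E|Y_j-Y_j'|.
\]
Insert the preceding bounds and divide by $n$.
\end{proof}

\begin{lemma}\label{shift}
Assume \textbf{A.3}. Let $\lambda\ge C$ be an integer. Let $W=W'+\sum_{k\in\mathcal I}a_k\varepsilon_{-k}$, where $\mathcal I$ consists of all, or all but one, of the integers in $(\lambda,2\lambda]$, and $W'$ is independent of these innovations. For $|y|\le c\lambda^{1-\beta}$ and every Borel set $E$,
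\[
\P(W+y\in E)\le e^{C\lambda}\P(W\in E)+e^{-c\lambda}.
\]
\end{lemma}

\begin{proof}
We have $\max f_\varepsilon\ge3/16$, and $\sqrt{f_\varepsilon}$ is H\"older continuous of order $1/2$ with constant $\sqrt J/2$. So $f_\varepsilon\ge c_0$ on an interval of length $3c_1$, where $c_0,c_1$ depend only on $J$. Let $\mathcal B$ be the set of $k\in\mathcal I$ for which $\varepsilon_{-k}$ lies in the middle third of this interval. By Hoeffding's inequality, $|\mathcal B|\ge c\lambda$ outside an event of probability $e^{-c\lambda}$.

Fix $B\subset\mathcal I$ with $|B|\ge c\lambda$. On $\{\mathcal B=B\}$, add $y/(|B|a_k)$ to $\varepsilon_{-k}$ for each $k\in B$. This translation adds $y$ to $W$. If the constant in the bound on $|y|$ is small, it moves each coordinate by at most $c_1$. A change of variables gives
\[
\P(W+y\in E,\ \mathcal B=B)\le(\sqrt J/c_0)^\lambda\,\P(W\in E).
\]
Sum over the at most $2^\lambda$ sets $B$.
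\end{proof}

Under \textbf{A.3} we use the notation $\Lambda=\log n$ and $m_n=\lceil(\sqrt n\,\Lambda^{\beta-1})^{1/\beta}\rceil$. Then
\begin{equation}\label{bal}
\frac{m_n^{1-\beta}\Lambda^\beta}{\sqrt n}\ \asymp\ m_n^{1-2\beta}\Lambda^{2\beta-1}\ \asymp\ \frac{m_n\Lambda}n\ \asymp\ \Big(\frac{\log^2n}n\Big)^{1-\frac1{2\beta}}.
\end{equation}

\begin{lemma}\label{long}
Assume \textbf{A.3} and let $m=m_n$. For large $n$,
\[
\E|M_m|\le Cn^{-1/2}m^{1-\beta}\Lambda^\beta,\qquad\Delta_m\le Cm^{1-2\beta}\Lambda^{2\beta-1}.
\]
\end{lemma}

\begin{proof}
Put $\nu=1/(1-\beta)>2$, $W_i=X_0+hZ-a_i\varepsilon_{-i}$ and $w=\min(\ell_m,9\Lambda)$. We first show that, for all $i$ and $y$,
\begin{equation}\label{grow}
\|\ell(W_i+y)\|_2+\|w(U_m+y)\|_2\le C(1+|y|)^\nu .
\end{equation}
Take $\varepsilon'$ as in the proof of Lemma \ref{short}. Conditionally on $\varepsilon'$, apply Lemma \ref{shift} to $W_i+a_i\varepsilon'$ with the shift $y-a_i\varepsilon'$. For integers $\lambda\ge C(1+|y|)^\nu$ and a large constant $C_1\ge1$, \eqref{exp} gives
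\[
\P\big(\ell(W_i+y)>C_1\lambda\big)\le\tfrac43e^{C\lambda}\,\P\big(\ell(X_0+hZ)>C_1\lambda\big)+e^{-c\lambda}\le Ce^{-c\lambda}.
\]
The same tail bound for $w(U_m+y)$ follows from Lemma \ref{shift} with $W=U_m$. Here only $\lambda\le9\Lambda$ matters, and then $2\lambda<m$. This proves \eqref{grow}.

For $i\ge1$ we have $\|D_{0,i}\|_2\le\|\phi_i(V+y)-\phi_i(V)\|_2$, where $V=V_{0,i+1}$ and $y=a_i\varepsilon_{-i}$. Condition on $y$. If $|y|\le1$, the conditional norm is at most $C|y|$ by Lemma \ref{app1}(a) and \eqref{grow}. If $|y|>1$, it is at most
\[
C\min(|y|^\nu,\Lambda)+\|(\ell(W_i+y)-8\Lambda)_+\|_2 .
\]
The first term is at most $C|y|\Lambda^\beta$. By \eqref{exp}, the second has $L^2$ norm at most $Cn^{-2}$ with respect to $y$. Hence $\|D_{0,i}\|_2\le C(|a_i|\Lambda^\beta+n^{-2})$. The first assertion follows, because $\E|M_m|\le n^{-1/2}\sum_{i<m}\|D_{0,i}\|_2$ and $m\le n$.

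For the second assertion, let $q=(1-1/n)p_m+g/n$. Then
\[
\log(e\sqrt J/q)\le\min(\ell_m+2/n,\ \ell+\Lambda)\le w+(\ell-8\Lambda)_++2/n .
\]
Put $\phi(y)=\E w(U_m+y)$ and $V=V_{0,m}$. Since $S(g)\le-\int g\log q$, $w\le\ell_m$ and $\E V=0$,
\[
\Delta_m\le\E\big[\phi(V)-\phi(0)-V\phi'(0)\big]+C/n .
\]
By Lemma \ref{app1}(b) and \eqref{grow}, the bracket is at most $CV^2$ when $|V|\le1$. When $|V|>1$, it is at most $C\min(|V|^\nu,\Lambda)+C|V|\le CV^2\Lambda^{2\beta-1}$. Finally, $\E V^2\le Cm^{1-2\beta}$.
\end{proof}

We turn to the lower bounds. Let $\mathbf A$ be the matrix $(a_{t-j})_{1\le t\le n,\,j\in\Z}$, so that the sample is $\mathbf A\varepsilon$. It has rank $n$. Let $\Pi$ be the orthogonal projection of $\ell^2(\Z)$ onto its row space. The visibility of the remote innovations in the sample is measured by
\[
L_n=\sum_{j\le-2n}\Pi_{jj}\ \le\ \operatorname{tr}\Pi=n .
\]

\begin{lemma}\label{lev}
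For every filter, $L_n=o(n)$. Under \textbf{A.1} and \textbf{A.2}, or under \textbf{A.3}, $L_n=O(1)$.
\end{lemma}

\begin{proof}
The function $\alpha$ is a nonzero element of the Hardy space $H^2$, so it is nonzero almost everywhere. Hence the sequences $(a_{t-j})_j$, $t\in\Z$, span a dense subspace of $\ell^2(\Z)$. Given $\epsilon\in(0,1)$, the unit vector $e_0$ is therefore within $\epsilon$ of the span of those with $|t|\le N$, for some $N$. By translation, $\Pi_{jj}\ge1-\epsilon^2$ for $N<j\le n-N$. Since the trace is $n$, we get $L_n\le2N+\epsilon^2n$.

Next, $\Pi_{jj}=\min\{\|x\|_2^2:\mathbf Ax=\mathbf Ae_j\}$. Let $u$ be finitely supported with $u_t=a_{t-j}$ for $1\le t\le n$. Solving $a*x=u$ by Fourier series gives
\[
\Pi_{jj}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\hat u|^2}{|\alpha|^2}.
\]
Let $j\le-2n$. Under \textbf{A.1} and \textbf{A.2}, take $u_t=0$ for all other $t$. Since $|a_i|\le\|a\|_1/i$, we obtain $\Pi_{jj}\le Cnj^{-2}$.

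Under \textbf{A.3}, take $u_t=a_{t-j}\chi(t/n)$, where $\chi$ is Lipschitz, equals one on $[0,1]$ and vanishes outside $[-1,2]$. Then $\sum u_t^2\le Cn|j|^{-2\beta}$ and $\sum(u_{t+1}-u_t)^2\le Cn^{-1}|j|^{-2\beta}$. By H\"older's inequality,
\[
\Pi_{jj}\le C\Big(\int|\hat u|^2\Big)^\beta\Big(\int\omega^2|\hat u|^2\Big)^{1-\beta}\le Cn^{2\beta-1}|j|^{-2\beta}.
\]
In both cases the sum over $j\le-2n$ is bounded.
\end{proof}

Call $\zeta$ a \emph{base variable} if it has mean zero and a $C^\infty$ density $q_0$ with $I(q_0)\le J$, supported in some interval $[-R,R]$ with $R\ge1$. For $T\ge R$ and $0\le\theta\le1/2$, consider innovations distributed as
\begin{equation}\label{jump}
\zeta+TB\vartheta ,
\end{equation}
where $B$ is Bernoulli$(\theta)$, $\vartheta$ is uniform on $[-1,1]$, and the three variables are independent. Let $P_\theta$ be the law of $(X_1,\dots,X_n)$, and let $f^\theta$ be the marginal density.

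\begin{lemma}\label{tv}
For every filter, with $C$ depending only on $J$,
\[
d_{TV}(P_\theta,P_{\theta'})\le C\big(\sqrt n+T\sqrt{L_n}\big)\,\big|\sqrt\theta-\sqrt{\theta'}\big| .
\]
\end{lemma}

\begin{proof}
The innovation density is $q_\theta=(1-\theta)q_0+\theta q_1$, where $q_1$ is the density of $\zeta+T\vartheta$. Let $Q_0,Q_1$ be the corresponding distribution functions. For $x\le0$ we have $2Tq_1(x)=Q_0(x+T)\ge\max(Q_0(x),Q_1(x))$. The same argument applies to the upper tails, so $|Q_0-Q_1|\le2Tq_1$ everywhere. For $\theta>0$ define
\[
s=\frac{q_1-q_0}{q_\theta},\qquad\psi=\frac{q_\theta'}{q_\theta},\qquad z=\frac{Q_0-Q_1}{q_\theta}.
\]
These functions have mean zero under $q_\theta$; for $z$ this holds because $q_0$ and $q_1$ have equal means. Their second moments are at most $2/\theta$, $J$ and $4T^2/\theta$. A subscript $j$ will denote evaluation at $\varepsilon_j$.

First keep only the columns $-N\le j\le n$ of $\mathbf A$, and define $\Pi$ and $L_n$ from this finite matrix. Let $\Psi(\varepsilon)=F(\mathbf A\varepsilon)$, where $F$ is smooth and $|F|\le1$. Then $\frac d{d\theta}\E\Psi=\sum_j\E[\Psi s_j]$. Integration by parts gives
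\[
\E[\Psi s_j]=\E[z_j\partial_j\Psi],\qquad\E[z_j\partial_i\Psi]=-\E[\Psi\psi_iz_j]\quad(i\ne j).
\]
The gradient of $\Psi$ lies in the row space, so $\partial_j\Psi=\sum_i\Pi_{ij}\partial_i\Psi$. Using this for $j\le-2n$, we find
\[
\frac d{d\theta}\E\Psi=\E\Big[\Psi\Big(\sum_{j>-2n}s_j+\sum_{j\le-2n}\Pi_{jj}s_j-\sum_{j\le-2n}\sum_{i\ne j}\Pi_{ij}\psi_iz_j\Big)\Big].
\]
The first two sums together have second moment at most $2(3n+L_n)/\theta\le8n/\theta$. In the double sum, terms with different unordered pairs $\{i,j\}$ are orthogonal. Since $\sum_i\Pi_{ij}^2=\Pi_{jj}$, its second moment is at most $8JT^2L_n/\theta$. Thus
\[
\Big|\frac d{d\theta}\E\Psi\Big|\le C\big(\sqrt n+T\sqrt{L_n}\big)\theta^{-1/2}.
\]

Integrate in $\theta$ and let $N\to\infty$. The samples converge in $L^2$. The matrices $\mathbf A\mathbf A^{\top}$ converge to an invertible limit, so $L_n=n-\sum_{-2n<j\le n}\Pi_{jj}$ converges to its value for the full matrix. Taking the supremum over $F$ completes the proof.
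\end{proof}

\begin{lemma}\label{gain}
Let $X^0$ have density $f^0$. Suppose that $y>0$ and $k\ge1$ satisfy $Ta_k^*\ge6y$, $0<k\theta\le1/2$ and
\[
\epsilon:=\P(|X^0|>y)+\theta\sum_i\min(1,a_i^2T^2/y^2)\le\tfrac1{16}.
\]
Then $S(f^\theta)-S(f^0)\ge\frac1{32}k\theta\log(1/\epsilon)$.
\end{lemma}

\begin{proof}
The density $f^\theta$ is that of $X=X^0+Y$, where $Y=T\sum a_iB_i\vartheta_i$ is independent of $X^0$. Hence
\[
S(f^\theta)-S(f^0)=\E D\big(f^0(\cdot-Y)\,\|\,f^\theta\big).
\]
Apply a union bound to the terms of $Y$ with $|a_i|T>y$, and Chebyshev's inequality to the rest. This gives $\P(|X|>2y)\le\epsilon$.

With probability $k\theta(1-\theta)^{k-1}/2\ge k\theta/4$, exactly one of the $k$ largest coefficients has $B_i=1$, and for this one $|\vartheta_i|>1/2$. The sum over the other coefficients is independent and symmetric, so $\P(|Y|>3y)\ge k\theta/8$. On $\{|Y|>3y\}$ we have $\P(|X|>2y\mid Y)\ge1/2$. There the data processing inequality shows that the divergence is at least $\frac12\log(1/\epsilon)-\log2\ge\frac14\log(1/\epsilon)$.
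\end{proof}

\begin{lemma}\label{low}
The following sequences are lower rates:
\[
\rho_n=\sup_{k\ge1}\frac{k(a_k^*)^2\log(2k)}{1+\sqrt{L_n}+\sqrt n\,a_k^*}\quad\text{under \textbf{A.1}},\qquad\rho_n=\frac{m_n\log n}n\quad\text{under \textbf{A.3}}.
\]
In the first case $R_n(a)\ge c\rho_n$ for all $n$, where $c$ depends only on $J$ and an upper bound on $\|a\|_1$.
\end{lemma}

\begin{proof}
\emph{A local bound.} Fix a base variable $\zeta$ and $v\in(0,1/4]$. We claim that there is $c>0$, depending also on $\zeta$ and $v$, with the following property. For all large $n$ and every estimator, some law \eqref{jump} with $\theta T^2\le v$ satisfies
\begin{equation}\label{loc}
\P\big(|\hat S_n-S(f)|\ge c\rho_n\big)\ge\tfrac13 .
\end{equation}

Given $T$, put $\bar\theta=v/T^2$ and $\Gamma=S(f^{\bar\theta})-S(f^0)$. By Lemma \ref{tv}, there is an integer $N\le C(1+\sqrt{n\bar\theta}+\sqrt{L_n})$ such that consecutive points of the grid $\bar\theta(l/N)^2$, $0\le l\le N$, give sample laws within $1/3$ in total variation. For some consecutive pair the entropies differ by at least $\Gamma/N$. Under one of these two laws, the error is at least $\Gamma/(2N)$ with probability at least $1/3$. It remains to choose $T$.

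Under \textbf{A.1}, choose $k$ attaining at least half of the supremum in $\rho_n$. Put $y=R\|a\|_1$ and $T=6y/a_k^*\ge6Rk$. Then $|X^0|\le y$, and in Lemma \ref{gain} we have $\epsilon\le\bar\theta T\|a\|_1/y\le1/(24k)$. Since $\bar\theta=v(a_k^*)^2/(36y^2)$, we obtain $\Gamma\ge ck(a_k^*)^2\log(2k)$. This gives \eqref{loc} for all $n$, with $c$ depending only on $J$, $R$, $v$ and an upper bound on $\|a\|_1$.

Under \textbf{A.3}, the terms of $X^0$ with $i\le\Lambda$ have absolute sum at most $CR\Lambda^{1-\beta}$. The remaining coefficients have sum of squares at most $C\Lambda^{1-2\beta}$. By Hoeffding's inequality, $\P(|X^0|>y)\le1/n$ for $y=C_2\Lambda^{1-\beta}$ with $C_2$ large. Take $T=\sqrt n$ and $k=\#\{i:|a_i|T\ge6y\}$. Then $k\asymp m_n$ and $\epsilon\le Cm_n/n\le n^{-c}$ for large $n$. Lemma \ref{gain} gives $\Gamma\ge cm_n\Lambda/n$, and Lemma \ref{lev} gives $N\le C$. This proves the claim.

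\emph{The minimax bound.} There is a base variable $\zeta_0$ with variance less than one. To obtain it, multiply a centred normal density with variance in $(1/J,1)$ by the square of a wide, even, smooth cutoff, and normalize. Choose $v_1\in(0,1/4]$ with $2v_1\le1-\E\zeta_0^2$. Adding to $\zeta_0$ any independent centred variable of variance at most $2v_1$ gives a law in $\cE^\infty$. So \eqref{loc}, for $\zeta_0$ and $v_1$, proves (i) and the last assertion of the lemma.

\emph{A fixed law.} Let $\hat S_n$ and $\delta_n$ be as in (ii). We construct base variables $\zeta_l$, increasing integers $n_l$ and numbers $v_{l+1}$ recursively. Apply \eqref{loc} to $\zeta_{l-1}$ and $v_l$, at a large $n_l$ with $c\rho_{n_l}\ge2\delta_{n_l}$. This yields a base variable $\zeta_l$, equal to $\zeta_{l-1}$ plus an independent centred term of variance at most $v_l$, under which
\[
\P\big(|\hat S_{n_l}-S(f)|\ge2\delta_{n_l}\big)\ge\tfrac13 .
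\]

Now suppose that independent centred noise of variance $u\to0$ is added to the innovations $\zeta_l$. The sample of size $n_l$ has a density, because $a_0=1$, and it is shifted by an independent vector of mean square $O(u)$. Translation is continuous in $L^1$, so its law converges in total variation. The marginal densities converge uniformly. They satisfy $\int_{|x|>M}|f\log f|\le C\int_{|x|>M}\sqrt f\le CM^{-1/2}$, so their entropies converge as well. Both limits are uniform over the law of the noise. Choose $v_{l+1}\in(0,v_l/2]$ so that noise of variance at most $2v_{l+1}$ changes the sample law by at most $1/12$ and the entropy by at most $\delta_{n_l}$.

The variables $\zeta_l$ converge in $L^2$. For each $l$, the limit is $\zeta_l$ plus independent centred noise of variance at most $2v_{l+1}$. Its law therefore belongs to $\cE^\infty$ and satisfies the inequality in \eqref{io} at every $n_l$.
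\end{proof}

\paragraph{Proof of Theorem \ref{thm1}.}
Apply Lemma \ref{red} with $m=\infty$ and Lemma \ref{short} with $\tau=\sqrt n$. Since $\E T_0^2\le9$,
\begin{equation}\label{up}
\sup_\cE\E|S_n(f)-S(f)|\le Cn^{-1/2}+C\sup_{x\ge2}\frac{H_\kappa(x)}{x\max(x,\sqrt n)}.
\end{equation}
Let $N(x)=\#\{i:|a_i|\ge1/x\}$. We claim that $N(x)\log x\le Cr_n(a)\,x\max(x,\sqrt n)$ for $x\ge2$. If $N(x)\le\sqrt x$, this follows from $r_n(a)\ge n^{-1/2}$. Otherwise $k=N(x)$ satisfies $\log x\le2\log k$ and $a_k^*\ge1/x$, and the claim follows from the definition of $r_n(a)$. Consequently,
\[
H_3(x)\le8(\log x)\sum_{l\ge0}8^{-l}N(2^lx)\le Cr_n(a)\,x\max(x,\sqrt n)\sum_{l\ge0}2^{-l}.
\]
Thus, under \textbf{A.1},
\begin{equation}\label{up2}
\sup_\cE\E|S_n(f)-S(f)|\le Cr_n(a).
\end{equation}
Since (a) gives $r_n(a)=O(n^{-1/2})$, it implies (b). Clearly (b) implies (c).

Suppose that (a) fails, and take $\rho_n$ from Lemma \ref{low}. Because $L_n=o(n)$, we have $\liminf_n\sqrt n\rho_n\ge ka_k^*\log(2k)$ for every $k$. Hence $\sqrt n\rho_n\to\infty$. The sequence $\delta_n=(\rho_n/\sqrt n)^{1/2}$ satisfies $\delta_n/\rho_n\to0$ and $\sqrt n\delta_n\to\infty$. So \eqref{io} shows that (c) fails. \qed

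\paragraph{Proof of Theorem \ref{thm2}.}
The upper bound is \eqref{up2}. Under \textbf{A.2}, Lemma \ref{lev} gives $L_n=O(1)$. The sequence in Lemma \ref{low} then satisfies $\rho_n\ge cr_n(a)$, where the term $n^{-1/2}$ comes from $k=1$. Hence $r_n(a)$ is a lower rate. \qed

\paragraph{Proof of Corollary \ref{cor1}.}
The uniform upper bound follows from \eqref{up} with $\kappa=1$, since $H_1(x)\le(1+b)x\log x$. For the lower bounds we may assume $b\le1/2$. Given $n$, take $k=\lceil\sqrt n\rceil$, $a_1=\dots=a_k=b/k$ and $a_i=0$ for $i>k$. Then $L_n=0$, and Lemma \ref{low} gives $R_n(a)\ge cn^{-1/2}\log n$.

For a fixed summable filter, $ka_k^*\to0$. The supremum in $r_n(a)$ over $k\le n$ is therefore $o(n^{-1/2}\log n)$. Over $k>n$ it is $O(n^{-1}\log n)$.

Finally, choose increasing integers $k_l\ge2$ with $\eta_{k_l^2}\le8^{-l}$, and put
\[
a_i=b\sum_{l\ge1}2^{-l}k_l^{-1}\1_{i\le k_l}\qquad(i\ge1).
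\]
This filter is positive and nonincreasing, lies in $\mathcal A_b$, and has $|\alpha|\ge1/2$. At $n=k_l^2$, the choice $k=k_l$ gives $r_n(a)\ge\frac12b^24^{-l}n^{-1/2}\log n$. Thus $\liminf_n\delta_n/r_n(a)=0$, and Theorem \ref{thm2} applies. \qed

\paragraph{Proof of Theorem \ref{thm3}.}
Apply Lemmas \ref{red} and \ref{long} with $m=m_n$. Since $\sum_{i<m}|a_i|\le Cm^{1-\beta}$, the upper bound follows from \eqref{bal}. The lower rate is given by Lemma \ref{low} and \eqref{bal}. \qed

\section{Appendix}

We recall some standard facts. Adding an independent variable does not increase Fisher information. If $I(p)<\infty$, then $\|(\sqrt p)'\|_2^2=I(p)/4$ and $\|p\|_\infty\le\|p'\|_1\le\sqrt{I(p)}$. In particular,
\begin{equation}\label{hel}
\big\|\sqrt{p(\cdot-y)}-\sqrt p\,\big\|_2\le\tfrac12|y|\sqrt{I(p)} .
\end{equation}

\begin{lemma}\label{app1}
Let $U$ have Fisher information at most $I_0$. For measurable $w\ge0$, put $\phi(v)=\E w(U+v)$ and $\mu_w(v)=\|w(U+v)\|_2$. The following hold with $C$ depending only on $I_0$.
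\begin{enumerate}
\item[(a)] $|\phi(v+y)-\phi(v)|\le C|y|\,(\mu_w(v)+\mu_w(v+y))$ whenever both norms are finite.
\item[(b)] Suppose that $w\le M$ and that $U=U'+U''$, with independent summands of Fisher information at most $I_0$. Then $|\phi'|+|\phi''|\le C\mu_w$, and
\[
|\phi(v+y)-\phi(v)|\le C|y|\mu_w(v)+CM\min(1,|y|^3).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), factor the difference of the two densities as a difference of squares, and use Cauchy--Schwarz and \eqref{hel}.

For (b), let $\psi_1,\psi_2$ be the logarithmic derivatives of the densities of $U',U''$. Then
\[
\phi'(v)=-\E[\psi_1(U')w(U+v)],\qquad\phi''(v)=\E[\psi_1(U')\psi_2(U'')w(U+v)].
\]
Cauchy--Schwarz gives the first bound. By \eqref{hel}, $\mu_w(v+z)\le\mu_w(v)+CM|z|$. Taylor's formula now gives the second bound for $|y|\le1$. For $|y|>1$ it follows from $0\le\phi\le M$.
\end{proof}

\begin{lemma}\label{app2}
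Let $p$ be a density, and let $V$ and $Y$ be independent. Then
\[
\int\|p(x-V-Y)-p(x-V)\|_2\,dx\le C\|Y\|_2,
\]
where $C$ depends only on upper bounds for $I(p)$, $\int x^2p$ and $\E V^2$.
\end{lemma}

\begin{proof}
Let $E_0=[-1,1]$ and $E_j=\{2^{j-1}<|x|\le2^j\}$ for $j\ge1$. Put $\|q\|_*=\sum_j2^{j/2}\|q\1_{E_j}\|_2$. Apply Cauchy--Schwarz with the weight $1+4^{-j}x^2$ to each piece $q\1_{E_j}$, and sum. For any random variables $\xi,W$ this gives
\begin{equation}\label{herz}
\int\|\xi\,q(x-W)\|_2\,dx\le C\|q\|_*\,\|\xi(1+|W|)\|_2 .
\end{equation}

Let $\pi_j=\int_{E_j}p$ and $I_j=\int_{E_j}(p')^2/p$. Both $\sum4^j\pi_j$ and $\sum I_j$ are bounded. Since $p$ is bounded, $\|p\|_*\le C$. Also $\sup_{E_j}p\le\sqrt{I_j\pi_j}+2^{1-j}\pi_j$ and $\int_{E_j}(p')^2\le I_j\sup_{E_j}p$. By H\"older's inequality,
\[
\|p'\|_*\le C\sum_j\Big(I_j^{3/4}(4^j\pi_j)^{1/4}+\sqrt{I_j\pi_j}\Big)\le C .
\]

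On $\{|Y|\le1\}$, write the difference as $-Y\int_0^1p'(x-V-sY)\,ds$, and use \eqref{herz} with $q=p'$ and $\xi=Y\1_{|Y|\le1}$. On $\{|Y|>1\}$, apply \eqref{herz} to the two terms separately, with $q=p$ and $\xi=\1_{|Y|>1}$. In each case independence gives $\|\xi(1+|W|)\|_2\le C\|Y\|_2$.
\end{proof}

\end{document}
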